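# An Optimal Quantum Search Decoder for Autoregressive Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can serve as advice for finding the string that maximises a separate score. Bausch, Subramanian and Piddock gave a quantum decoder for this task which needs $O(\sum_i\sqrt{p_i})$ iterations on average, where $p_1\ge p_2\ge\cdots$ are the probabilities of the strings. Montanaro's smaller bound $G=\sum_i p_i\sqrt i$ requires access to the strings in order of likelihood. Such access is available for independent tokens, but is NP-hard to provide even for hidden Markov models.

We give a decoder that needs $O(G)$ iterations for every language model, with arbitrary correlations. It uses only next-token probabilities and polynomially many qubits. An iteration evaluates the score $O(1)$ times and the model $O(D)$ times, where $D$ is a number of tokens within which the probability of every prefix halves. For strings of length $n$ one can always take $D=n+1$. We prove matching lower bounds, and show that the earlier bound cannot be improved in general if the model is used only as a quantum sampler of complete strings.

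For power law input with branching ratio $R$ and exponent $k$, the optimal total number of model and score evaluations is $\Theta(n^{-1/4}R^{ng(R,k)})$, where $g$ is strictly below the exponent of the earlier decoder.

## 1 Background and Context

Many decoding tasks involve two sources of information. A language model proposes a string token by token, and a scoring function judges the finished string. The model is useful to the extent that it predicts which string will score best.

Bausch, Subramanian and Piddock [BSP19] formalised this as the problem *Highest Score Parse*. Their decoder prepares a superposition of strings weighted by the model and applies quantum maximum finding [DH96, AGGW17]. If the best string has probability $p$, this takes $O(1/\sqrt p)$ iterations, each of which generates all $n$ tokens. For tokens that follow a power law with exponent $k$ over $R$ choices, their main theorem bounds the expected number of iterations by $O(R^{nf(R,k)})$, where

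$$f(R,k)=\log_R\frac{H_R(k/2)}{H_R(k)^{1/2}},\qquad H_R(k)=\sum_{r=1}^R r^{-k}.$$

Better bounds are known when the candidates can be addressed by rank. For a single marked item, Montanaro [Mon11] showed that $\Theta(\sum_i p_i\sqrt i)$ queries are necessary and sufficient. Glaser, May and Nowakowski [GMN25] used Arıkan's inequality [Ari96] to express this quantity through the Rényi entropy of order $2/3$. For product distributions the required indexing can be done by dynamic programming [MMOS17]; see [Kot26] for a recent discussion of its cost.

This approach does not extend to correlated tokens. Finding even the string of rank one is NP-hard for hidden Markov models [LP02], although their next-token probabilities are easy to compute. For advice that can only be sampled, the algorithm in [Mon11] again pays $1/\sqrt p$, capped by the cost of a Grover search over all items.

We show that next-token probabilities suffice to attain the bound for sorted advice, up to a universal constant. Our decoder runs a quantum walk on the tree of prefixes whose probability exceeds a threshold, and weights each prefix by the square root of its probability. These weights grow fast enough towards the root that the rounds of maximum finding have geometrically varying costs, even if the good strings are clustered. They also grow slowly enough that a Hardy-type inequality bounds the average cost by $O(\sum_i p_i\sqrt i)$.

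Several ingredients come from earlier work. Enumerating the strings above a probability threshold is a standard classical method [NS05]. Walks on weighted graphs were analysed through electrical flows by Belovs [Bel13], and were applied to backtracking, tree size estimation and branch-and-bound in [Mon18, AK17, Mon20]. Used as black boxes, those tree algorithms lose factors polynomial in $n$. Attaching extra edges to marked vertices in order to find them appears in [Pid19]. We analyse our walk with the catalyst method of Belovs, Jeffery and Yolcu [BY23, BJY23], from whom we also take the idea of batching oracle calls. Apers, Roland and Zhang [ARZ26] apply that method to electric flow sampling. Our contributions are the choice of weights, the resulting maximum finding without logarithmic overhead, the average-case analysis, and the lower bounds on access to the model.

## 2 Main Results

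Let $\Sigma$ be an alphabet containing the tokens $0$ and $1$. Let $\mu$ be a distribution on $\Sigma^n$ with support $\Omega$; in [BSP19] it is the distribution of the string accepted by the parser. We write $u\preceq v$ if $u$ is a prefix of $v$, and $\varepsilon$ for the empty string. Set $\mu(u)=\sum_{x\in\Omega,\,x\succeq u}\mu(x)$ and $\mu(a|u)=\mu(ua)/\mu(u)$.

An algorithm may make two kinds of query in superposition. The answer is XORed into a register.

- A *token query* on $u$, with $|u|<n$, returns the table $(\mu(a|u))_{a\in\Sigma}$, or a blank if $\mu(u)=0$. The entries are fractions of $b$-bit integers.
- A *score query* on $x\in\Sigma^n$ returns a $b$-bit number $F(x)$. Strings rejected by a parser may be given the lowest score.

The sampler $\mathbf U_\mu$ of [BSP19] is assembled from $n$ steps, each of which estimates one such table. In our terms, one iteration of their decoder therefore costs $\Theta(n)$ token queries.

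> **Highest Score Parse**
>
> **Input:** Token queries to $\mu$, and score queries to a random function $F$ with a unique maximiser $\tau$.
>
> **Promise:** $\Pr(\tau=x)=\mu(x)$ for all $x$.
>
> **Question:** Find $\tau$.

As in [BSP19], we count the work until the maximum is found, without asking that it be certified. Formally, an algorithm *announces* candidate strings, at the price of one score query each. Its cost is counted up to and including the first announcement of $\tau$.

Let $p_1\ge p_2\ge\cdots$ be the probabilities of the strings in $\Omega$, and for $0<t\le1$ define

$$G(\mu)=\sum_i p_i\sqrt i,\qquad \Phi(t)=\sum_{x\in\Omega}\min\left\{\frac{\mu(x)}t,\sqrt{\frac{\mu(x)}t}\right\}.$$

The function $\Phi$ is decreasing, and a termwise comparison gives

$$1\le\Phi(t)\le 1/t,\qquad \sqrt2\,\Phi(t)\le\Phi(t/2)\le2\,\Phi(t).\tag{1}$$

We call an integer $1\le D\le n+1$ a *halving length* of $\mu$ if $\mu(v)\le\mu(u)/2$ whenever $u\preceq v$ and $|v|=|u|+D$. The value $n+1$ is vacuously a halving length of every distribution.

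**Theorem 1.** *Let $\mu$ be any distribution on $\Sigma^n$, with a given halving length $D$. For every $F$ with a unique maximiser $\tau\in\Omega$, TreeSearchDecode (Algorithm 2) announces $\tau$ after an expected $O(\sqrt{\Phi(\mu(\tau))})$ iterations. Under the promise of Highest Score Parse, the expected number of iterations is*

$$O\big(G(\mu)\big).$$

*An iteration uses $O(1)$ score queries, $O(D)$ token queries and $\mathrm{poly}(n,|\Sigma|,b)$ other gates. The algorithm uses $\mathrm{poly}(n,|\Sigma|,b)$ qubits. All implied constants are universal.*

By (1), the first bound is at most $O(1/\sqrt{\mu(\tau)})$. Up to a constant, the decoder therefore makes no more queries than the bound of [BSP19] allows, on every instance. On average, the improvement is described by

$$G(\mu)\le\Big(\sum_i p_i^{2/3}\Big)^{3/2}\le\sum_i\sqrt{p_i}.\tag{2}$$

The first inequality is Arıkan's, and follows from $i\le\sum_j(p_j/p_i)^{2/3}$. The second is Hölder's, and is strict unless $\mu$ is uniform on $\Omega$.

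To state the lower bounds, fix $m\ge0$ and choose independent uniform *tails* $s_x\in\{0,1\}^m$ for $x\in\Omega$. Let $\mu^s$ give probability $\mu(x)$ to the string $xs_x$. Then $\mu^s$ has the same list of probabilities as $\mu$.

**Theorem 2.** *Fix any $\mu$. Consider a quantum algorithm that knows $\mu$ but not $s$, and solves Highest Score Parse for $\mu^s$ when $F$ is the indicator function of $\tau$.*

1. *Its expected total number of token and score queries is $\Omega((m+1)G(\mu))$.*
2. *Suppose $2^{-m}\le\min_i p_i$. There are unitaries $\mathbf U_s$ preparing $\sum_x\sqrt{\mu(x)}\,|xs_x\rangle|\mu(x)\rangle$ such that, if calls to $\mathbf U_s^{\pm1}$ replace the token queries, the expected total number of queries is $\Omega(\sum_i\sqrt{p_i})$.*

The proof is in Appendix B. For $m=0$, part 1 is Montanaro's lower bound, and shows that the number of score queries in Theorem 1 is optimal for every $\mu$. For $m=D$, the model $\mu^s$ has halving length $2D$, since any $2D$ consecutive positions include $D$ of the original ones. Hence the total of $O(DG)$ queries is optimal in the worst case over models with given halving length. Part 2 shows that the improvement over [BSP19] requires more than their sampler as a black box.

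We next specialise to the input analysed in [BSP19, Sec. 4]. After each possible prefix there are $R$ possible tokens, and the one of rank $r$ has probability $r^{-k}/H_R(k)$. The tokens and their ranks may depend on the prefix.

**Corollary 3.** *For this input, with fixed $R\ge2$ and $k>0$, the optimal expected total number of token and score queries is*

$$\Theta\big(n^{-1/4}R^{ng(R,k)}\big),\qquad\text{where}\quad g(R,k)=\log_R\frac{H_R(2k/3)^{3/2}}{H_R(k)}<f(R,k).$$

For search with sorted advice, the exponent $g$ already follows from [Mon11, Ari96, GMN25]. The corollary also accounts for generating the strings: only a constant number of single-token steps is needed per score query.

Finally, the sampler of [BSP19] for grammars has a runtime that depends on a variance parameter for which no general bound is given. Combining Theorem 1 with the counting algorithm of Meel and de Colnet [MC24] removes this dependence.

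**Corollary 4.** *Let $\mu$ be the law of $n$ independent tokens with given rational probabilities, conditioned on forming a word of a given context-free grammar, which may be ambiguous. With probability $1-\delta$ over a classical random seed, Highest Score Parse is solved with an expected $O(G(\mu))$ score queries. The expected gate count is $G(\mu)$ times a polynomial in the input size, $b$ and $\log(1/\delta)$.*

## 3 Quantum Search Decoding on the Prefix Tree

### 3.1 Weighting the Beam

Fix a threshold $0<t\le1$. The *beam* is the tree $\mathcal T=\{u:\mu(u)\ge t\}$, rooted at $\varepsilon$. We call its nodes of depth $n$ *complete*. It may also have leaves of smaller depth. Define

$$w(u)=\sqrt{\mu(u)/t},\qquad \nu(u)=\begin{cases}D&|u|=n,\\1&|u|<n,\end{cases}\qquad \Lambda=\frac1{5D}\sum_{u\in\mathcal T}\nu(u)w(u).$$

Since $w\ge1$ on $\mathcal T$, there are at most $5\Lambda$ complete nodes.

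The nodes on a path from the root split into at most $D$ classes according to their depth modulo $D$. Within a class, the weight drops by a factor of at least $\sqrt2$ from each node to the next. We use this together with $\sum_{j\ge0}2^{-j/2}<3.5$.

**Lemma 5.** *For every $u\in\mathcal T$,*

$$\frac1{5D}\sum_{v\in\mathcal T,\,v\succeq u}\nu(v)w(v)\le\sum_{x\in\Omega,\,x\succeq u}\min\{w(x)^2,w(x)\}\le w(u)^2.$$

*In particular, $\Lambda\le\Phi(t)$.*

*Proof.* We have $w(v)^2=\sum_{x\in\Omega,\,x\succeq v}w(x)^2$. This gives the second inequality, and also

$$\sum_{v\in\mathcal T,\,v\succeq u}\nu(v)w(v)=\sum_{x\in\Omega,\,x\succeq u}w(x)^2\sum_{v\in\mathcal T,\,u\preceq v\preceq x}\frac{\nu(v)}{w(v)}.$$

Every weight in the inner sum is at least $y=\max\{1,w(x)\}$. Without the factor $\nu$, each class contributes at most $3.5/y$. The factor $\nu$ adds at most $D/y$ in total. So the inner sum is at most $5D/y$, and $w(x)^2/y=\min\{w(x)^2,w(x)\}$. ∎

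For a function $c:\mathcal T\to[0,\infty)$, write $C(u)=\sum_{v\in\mathcal T,\,v\succeq u}c(v)$ and $C=C(\varepsilon)$. We call $c$ a *load* if $C(u)\le w(u)^2$ for all $u\in\mathcal T$. We need two examples.

- The *weight load* is $c(u)=\nu(u)w(u)/(5D)$. It is a load by Lemma 5, and has $C=\Lambda$.
- The *score load* for a pivot $\theta$ is the indicator function of $\mathcal M=\{x\in\mathcal T:|x|=n,\ F(x)>\theta\}$. It is a load because at most $\mu(u)/t$ complete nodes extend $u$. It has $C=|\mathcal M|$.

The next lemma bounds the energy of the flow that carries a load from the root to its destinations.

**Lemma 6.** *Every load satisfies $\sum_{u\in\mathcal T}\nu(u)C(u)^2/w(u)\le8D\,C^{3/2}$.*

*Proof.* Expand one factor $C(u)$, and bound the other by $\min\{w(u)^2,C\}$. The sum is then at most

$$\sum_{v\in\mathcal T}c(v)\sum_{u\preceq v}\nu(u)\min\{w(u),C/w(u)\}.$$

Consider one class in the inner sum, without the factor $\nu$. The nodes with $w(u)\le\sqrt C$ contribute at most $3.5\sqrt C$, and so do those with $w(u)>\sqrt C$. The factor $\nu$ adds at most $D\sqrt C$ in total. Hence the inner sum is at most $8D\sqrt C$. ∎

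With unit weights, the energy could be of order $nC^2$. The smaller power of $C$ is what removes the logarithmic factors below.

### 3.2 Quantum Sampling from the Beam

Our basic subroutine takes a guess $c_0$ for the total load. If the guess is within a constant factor, it samples a node in proportion to its load with constant probability.

**Lemma 7.** *Let $c$ be the weight load or a score load. Let $c_0,\lambda>0$, and let $K\ge1$ be an integer. There is a circuit $\mathbf V=\mathbf V(c,c_0,\lambda,K)$, consisting of $K$ iterations, such that*

$$\big\|\mathbf V|\mathrm{in}\rangle-|\sigma\rangle\big\|^2\le\frac{64}K\cdot\frac{c_0}{(c_0+C)^2}\Big(\frac\Lambda\lambda+\lambda C^{3/2}\Big),\tag{3}$$

*where*

$$|\sigma\rangle=\frac{c_0-C}{c_0+C}\,|\mathrm{in}\rangle+\frac{2\sqrt{c_0}}{c_0+C}\sum_{u\in\mathcal T}\sqrt{c(u)}\,|\mathrm{out}_u\rangle.$$

*The unit vectors $|\mathrm{in}\rangle$ and $|\mathrm{out}_u\rangle$ have disjoint supports in the computational basis. Preparing $|\mathrm{in}\rangle$ needs no queries, and measuring $|\mathrm{out}_u\rangle$ reveals $u$. An iteration, controlled or not, makes at most two score queries and $4D$ token queries.*

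*Proof.* See Appendix A. ∎

We first use this to estimate $\Lambda$.

**Lemma 8.** *There is a procedure EstimateWeight$(t)$ that returns a number $2\le B\le4/t$ after $O(\sqrt B)$ iterations, such that*

$$\Pr(B<\Lambda)\le1/10\qquad\text{and}\qquad\mathbb E\sqrt B=O\big(\sqrt{\Phi(t)}\big).$$

*Proof.* At level $\ell=0,1,2,\ldots$ use the weight load with $c_0=2^\ell$, $\lambda=c_0^{-1/4}$ and $K=\lceil12800\,c_0^{1/4}\rceil$. The right side of (3) is

$$\frac{64\,c_0^{1/4}}K\cdot\frac{c_0\Lambda+c_0^{1/2}\Lambda^{3/2}}{(c_0+\Lambda)^2}\le\frac{128\,c_0^{1/4}}K\le\frac1{100}.$$

A Hadamard test of $\mathbf V$ on $|\mathrm{in}\rangle$ therefore returns a sign whose mean is within $1/10$ of $(c_0-\Lambda)/(c_0+\Lambda)$. The mean is at least $1/5$ if $c_0\ge2\Lambda$, and at most $-1/5$ if $c_0\le\Lambda/2$. Take the majority of $O(\ell+1)$ tests, so that in these two cases it has the wrong sign with probability at most $2^{-\ell}/20$.

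Stop at the first level where the majority is positive or $2^\ell\ge1/t$, and return $B=2^{\ell+1}$. The number of iterations is $O(\sum_{j\le\ell}(j+1)2^{j/4})=O(\sqrt B)$.

Since $\Lambda\le1/t$, the event $B<\Lambda$ requires a wrong majority at a level with $2^\ell<\Lambda/2$. Its probability is at most $\sum_\ell2^{-\ell}/20=1/10$.

Let $\ell_0$ be least with $2^{\ell_0}\ge2\Phi(t)$, so that $2\Lambda\le2^{\ell_0}<4\Phi(t)$. Reaching a level $\ell>\ell_0$ requires a wrong majority at level $\ell-1$. Thus

$$\mathbb E\sqrt B\le2^{(\ell_0+1)/2}+\sum_{\ell>\ell_0}2^{(\ell+1)/2}\,2^{-\ell}/10=O\big(\sqrt{\Phi(t)}\big).\qquad∎$$

### 3.3 Quantum Beam Search Decoding

Algorithm 1 raises the pivot as in [DH96], using a fixed schedule of guesses for the number of better strings.

> **Algorithm 1.** TreeBeamDecode$(t,\theta)$
>
> 1. Set $B\leftarrow$ EstimateWeight$(t)$.
> 2. For $i=\lfloor\log_2(5B)\rfloor,\ldots,1,0$, repeat the following $3i+11$ times:
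>    - Measure $\mathbf V|\mathrm{in}\rangle$ for the score load with pivot $\theta$, using $c_0=2^i$, $\lambda=\sqrt B\,2^{-3i/4}$ and $K=\lceil6400\sqrt B\,2^{-i/4}\rceil$.
>    - If the outcome reveals a complete string $x$, announce it and set $\theta\leftarrow\max\{\theta,F(x)\}$.
> 3. Return $\theta$.

**Theorem 9.** *For every $t$ and initial pivot, TreeBeamDecode uses an expected $O(\sqrt{\Phi(t)})$ iterations. With probability at least $4/5$, the returned pivot is at least $F(x)$ for every $x\in\Sigma^n$ with $\mu(x)\ge t$.*

*Proof.* Count each announcement as one iteration. Step 2 uses

$$O\Big(\sum_{0\le i\le\log_2(5B)}(i+1)\big(1+\sqrt B\,2^{-i/4}\big)\Big)=O(\sqrt B)$$

iterations, so Lemma 8 gives the cost.

Assume $B\ge\Lambda$. Then $|\mathcal M|\le5B$, so $|\mathcal M|<2^{i+1}$ holds for the first value of $i$. The set $\mathcal M$ can only shrink. We show that if round $i$ starts with $|\mathcal M|<2^{i+1}$, then it ends with $|\mathcal M|<2^i$, except with probability $2^{-i}/20$.

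Consider a trial in which $C=|\mathcal M|$ satisfies $c_0\le C<2c_0$. The right side of (3) is at most

$$\frac{64}K\cdot\frac1{4c_0}\Big(\sqrt B\,c_0^{3/4}+3\sqrt B\,c_0^{3/4}\Big)\le\frac1{100}.$$

Measuring $|\sigma\rangle$ gives a uniform element of $\mathcal M$ with probability $4c_0C/(c_0+C)^2\ge8/9$. So it gives one of the $\lceil C/2\rceil$ best elements, with ties broken arbitrarily, with probability at least $4/9$. For the actual state this probability is at least $(2/3-1/10)^2>1/4$. After such an outcome, fewer than $C/2<2^i$ strings in the beam beat the pivot.

Round $i$ thus fails with probability at most $(3/4)^{3i+11}\le2^{-i}/20$. If no round fails, $\mathcal M$ ends up empty. Including the event $B<\Lambda$, the total failure probability is at most $1/5$. ∎

## 4 Highest Score Parse: Query Bound

The full decoder widens the beam step by step. Every string in $\Omega$ has probability at least $2^{-nb}$, so no smaller threshold is needed.

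> **Algorithm 2.** TreeSearchDecode
>
> 1. Set $\theta\leftarrow-\infty$.
> 2. For $j=0,1,2,\ldots$, set $t_j=2^{-\min\{j,nb\}}$ and $\theta\leftarrow$ TreeBeamDecode$(t_j,\theta)$.

For an individual string, $\Phi(p_i)$ can be much larger than the rank $i$. For example, $\Phi(p_1)=1/p_1$. On average the difference is only a constant factor.

**Lemma 10.** *Every distribution satisfies $\sum_ip_i\sqrt{\Phi(p_i)}\le3\,G(\mu)$.*

*Proof.* Write $G=G(\mu)$. Since the $p_i$ are sorted, $p_i\Phi(p_i)=\sum_{j\le i}\sqrt{p_ip_j}+\sum_{j>i}p_j$. By Cauchy–Schwarz,

$$\Big(\sum_ip_i\sqrt{\Phi(p_i)}\Big)^2\le G\sum_i\frac{p_i\Phi(p_i)}{\sqrt i}=G\Big(\sum_i\sum_{j\le i}\sqrt{\frac{p_ip_j}i}+\sum_jp_j\sum_{i<j}\frac1{\sqrt i}\Big).$$

The second double sum is at most $2G$. In the first, use

$$2\sqrt{p_ip_j}\le p_i(i/j)^{3/4}+p_j(j/i)^{3/4}.$$

Because $\sum_{j\le i}j^{-3/4}\le4i^{1/4}$ and $\sum_{i\ge j}i^{-5/4}\le5j^{-1/4}$, that sum is at most

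$$\frac12\sum_ip_i\,i^{1/4}\sum_{j\le i}j^{-3/4}+\frac12\sum_jp_j\,j^{3/4}\sum_{i\ge j}i^{-5/4}\le2G+\frac52G.$$

The square is therefore at most $6.5\,G^2$. ∎

*Proof of Theorem 1.* Let $J$ be least with $t_J\le\mu(\tau)$. Then $J\le nb$, and $\Phi(t_J)\le2\Phi(\mu(\tau))$ by (1).

Condition on any history before stage $j$. By Theorem 9, the expected cost of the stage is $O(\sqrt{\Phi(t_j)})$. If $j\ge J$, then $\tau$ has been announced by the end of the stage with probability at least $3/4$. (We weaken $4/5$ to leave room for the finite gate precision treated in Appendix A.) By (1), the expected number of iterations until $\tau$ is announced is at most

$$O\big(\sqrt{\Phi(t_J)}\big)\Big(\sum_{r\ge1}2^{-r/4}+\sum_{r\ge0}4^{-r}2^{r/2}\Big)=O\big(\sqrt{\Phi(\mu(\tau))}\big).$$

Averaging over $\tau\sim\mu$ and applying Lemma 10 gives $O(G(\mu))$. The query counts per iteration come from Lemma 7. The gate and qubit counts are proved in Appendix A. ∎

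The bound tolerates inexact advice. Suppose $\tau\sim\mu$, but the token queries describe a distribution $\tilde\mu$ with $\mu/\gamma\le\tilde\mu\le\gamma\mu$. The sorted lists of probabilities obey the same inequalities, so the expected number of iterations is

$$O\big(\gamma\,G(\tilde\mu)\big)=O\big(\gamma^2G(\mu)\big).\tag{4}$$

In particular, it is enough to know the next-token probabilities up to factors $e^{\pm O(1/n)}$.

## 5 Power Law and Context-Free Decoder Input

### 5.1 Power Law Input

*Proof of Corollary 3.* Every token has conditional probability at most $1/H_R(k)<1$, so there is a halving length bounded in terms of $R$ and $k$. This remains true when the tables are rounded as allowed by (4). By Theorem 1 and the case $m=0$ of Theorem 2, the optimal cost is $\Theta(G(\mu))$. It remains to evaluate $G$, which is a standard tilting calculation.

Put $Z=\sum_x\mu(x)^{2/3}$ and $q=\mu^{2/3}/Z$. Then $Z^{3/2}=R^{ng(R,k)}$. If $\rho(x)$ denotes the position of $x$ in the sorted list, then

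$$G(\mu)=Z^{3/2}\sum_xq(x)\sqrt{q(x)\rho(x)}.\tag{5}$$

For $X\sim q$, the ranks of the tokens are independent and follow a power law with exponent $2k/3$. So $Y=-\ln q(X)$ is a sum of $n$ bounded, nonconstant iid variables. The Berry–Esseen theorem gives constants $a_1,a_2,a_3>0$ such that, for large $n$:

- every interval of length one contains $Y$ with probability at most $a_1/\sqrt n$;
- $\Pr(y-a_2\le Y<y)\ge a_3/\sqrt n$ whenever $y$ is within one standard deviation of $\mathbb EY$;
- $Y$ itself lies in that range with probability at least $1/2$.

For $y=-\ln q(x)$ we have

$$\mathbb E\big[e^{Y-y}\mathbf 1_{Y<y}\big]\le q(x)\rho(x)\le\mathbb E\big[e^{Y-y}\mathbf 1_{Y\le y}\big].$$

Summing over unit intervals shows that the right side is always $O(n^{-1/2})$. The left side is at least $e^{-a_2}a_3n^{-1/2}$ on a set of $q$-probability at least $1/2$. Hence the sum in (5) is $\Theta(n^{-1/4})$. Finally, $g<f$ is the strict form of the second inequality in (2). ∎

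For the *DeepSpeech* parameters of [BSP19], $R=5$ and $k=2.91$, the exponent falls from $f\approx0.307$ to $g\approx0.259$. The growth rate falls from about $1.64^n$ to about $1.52^n$.

### 5.2 Context-Free Grammars

Meel and de Colnet [MC24] give a fully polynomial randomised approximation scheme for the number of words of a given length, written in unary, that an arbitrary context-free grammar generates.

*Proof of Corollary 4.* Clear denominators, so that token $a$ at position $i$ has an integer weight $z_i(a)$. Let $N(u)$ be the sum of $\prod_iz_i(x_i)$ over the grammatical words $x\succeq u$ of length $n$.

Then $N(u)$ counts the words $x_1y_1\cdots x_ny_n$ in which $x\succeq u$ is grammatical and each $y_i$ is a fixed-length binary numeral below $z_i(x_i)$, written in two new symbols. These words have a grammar of polynomial size. To obtain it, let every terminal be followed by an arbitrary numeral, and intersect with a finite automaton that checks the remaining conditions.

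By [MC24] and median amplification, we can compute $\tilde N(u)$ within a factor $e^{\pm1/n}$ of $N(u)$ in polynomial time, with failure probability at most $\delta|\Sigma|^{-n-1}$. Use the same seed for every $u$. With probability at least $1-\delta$, all the estimates are valid at once.

For such a seed, the tables $\tilde\mu(a|u)=\tilde N(ua)/\sum_{a'}\tilde N(ua')$ are computed by a deterministic circuit of polynomial size. They define a distribution within a factor $e^2$ of $\mu$. Apply Theorem 1 and (4) with $D=n+1$. ∎

## 6 Summary and Conclusions

Given next-token probabilities, a quantum decoder needs on average only a constant factor more score evaluations than it would with a sorted list of all strings. This holds for arbitrary correlations and in polynomial space. The total of $O(DG)$ queries is also optimal in the worst case.

We have not optimised the constants, which are large. For power law input the cost remains exponential in $n$, as Theorem 2 shows it must. The decoder also needs approximate next-token probabilities of the advice itself. Corollary 4 supplies them for independent tokens under a context-free constraint, but we make no such claim for an arbitrary neural model conditioned on a grammar.

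## Appendix A: Quantum Sampling from the Beam

Here we prove Lemma 7 and account for gates and qubits. Following [BY23, BJY23], we find a vector, the catalyst, whose presence makes the desired transformation exact. We then show that omitting it causes little error.

**Local reflections.** For $u\in\mathcal T$, let $|u\rangle$ represent the edge above $u$, and let $|\bar u\rangle$ represent an additional *exit* edge at $u$. The edge $|\varepsilon\rangle$ above the root is the *entrance*. Put $\omega(\varepsilon)=\lambda c_0$, and $\omega(u)=w(u)$ for all other nodes. Define

$$\begin{aligned}
\psi_u&=\sqrt{\omega(u)}\,|u\rangle+\sum_{a:\,ua\in\mathcal T}\sqrt{\omega(ua)}\,|ua\rangle+\sqrt{\lambda c(u)}\,|\bar u\rangle,\\
\chi_u&=\frac{\lambda C(u)}{\sqrt{\omega(u)}}\,|u\rangle-\sum_{a:\,ua\in\mathcal T}\frac{\lambda C(ua)}{\sqrt{\omega(ua)}}\,|ua\rangle-\sqrt{\lambda c(u)}\,|\bar u\rangle.
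\end{aligned}$$

These vectors are orthogonal, since $C(u)=c(u)+\sum_aC(ua)$. Let $\mathbf S_u$ act as $2\psi_u\psi_u^\dagger/\|\psi_u\|^2-I$ on the edges at $u$, and as the identity elsewhere. Then $\mathbf S_u(\psi_u+\chi_u)=\psi_u-\chi_u$. With

$$\beta=\frac{\sqrt{c_0/\lambda}}{c_0+C},\qquad\alpha_u^\pm=\beta\Big(\sqrt{\omega(u)}\pm\frac{\lambda C(u)}{\sqrt{\omega(u)}}\Big),$$

this identity reads

$$\mathbf S_u:\quad\alpha_u^+|u\rangle+\sum_a\alpha_{ua}^-|ua\rangle\ \longmapsto\ \alpha_u^-|u\rangle+\sum_a\alpha_{ua}^+|ua\rangle+\frac{2\sqrt{c_0c(u)}}{c_0+C}\,|\bar u\rangle.\tag{6}$$

Think of $\alpha_u^+$ as travelling down the edge above $u$, and of $\alpha_u^-$ as travelling up. Then $\mathbf S_u$ turns the amplitudes arriving at $u$ into those leaving it. At the entrance, $\alpha_\varepsilon^+=1$ and $\alpha_\varepsilon^-=(c_0-C)/(c_0+C)$.

**The circuit.** The Hilbert space has the following orthonormal basis:

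- one copy of each *inner* edge $|u\rangle$, where $0<|u|<n$;
- $D$ copies $|x,d\rangle$ of the edge above each complete node $x$, where $d\in[D]$;
- $KD$ copies $|\varepsilon,h,d\rangle$ and $|\bar u,h,d\rangle$ of the entrance and of each exit, where $h\in[K]$ and $d\in[D]$.

Let $|\mathrm{in}\rangle$ and $|\mathrm{out}_u\rangle$ be the uniform superpositions over the copies of $|\varepsilon\rangle$ and $|\bar u\rangle$. Let $\mathbf S_u^{h,d}$ be $\mathbf S_u$ acting on the copies selected by $h$ and $d$. Iteration $h$ of $\mathbf V$ has two steps.

1. For $d=1,\ldots,D$, apply $\mathbf S_u^{h,d}$ at all nodes of even depth less than $n$, and then at all nodes of odd depth less than $n$.
2. Apply $\mathbf S_x^{h,d}$ for all complete nodes $x$ and all $d$ simultaneously.

In each of these $2D+1$ layers, the reflections act on disjoint sets of basis vectors.

**The catalyst.** Define a vector $\xi$ as follows. On each inner edge, it has the amplitude that travels towards the endpoint of even depth. On each $|x,d\rangle$, it has amplitude $\alpha_x^-$. It vanishes on entrances and exits. We follow $\sqrt{KD}\,|\mathrm{in}\rangle+\xi$ through the circuit.

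Suppose that iteration $h$ starts with $\xi$ in place. The entrances with index $h$ still hold amplitude $1$, and the exits with index $h$ hold $0$. In pass $d$ of step 1, each node of the even layer sees the left side of (6). Afterwards every inner edge holds the amplitude that travels towards its odd endpoint, so each node of the odd layer also sees the left side of (6).

At the end of the pass, the inner edges are restored and $|x,d\rangle$ holds $\alpha_x^+$. The entrance with index $(h,d)$ holds $\alpha_\varepsilon^-$, and the exits with this index at nodes of depth less than $n$ hold the amplitudes in (6). Step 2 then applies (6) at the complete nodes. This fills their exits and restores $\alpha_x^-$ on every $|x,d\rangle$, so $\xi$ is again in place.

After $K$ iterations we obtain

$$\mathbf V\big(\sqrt{KD}\,|\mathrm{in}\rangle+\xi\big)=\sqrt{KD}\,|\sigma\rangle+\xi.$$

Hence $\|\mathbf V|\mathrm{in}\rangle-|\sigma\rangle\|^2\le4\|\xi\|^2/(KD)$. The edge above $u\ne\varepsilon$ has $\nu(u)$ copies, so Lemma 6 gives

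$$\|\xi\|^2\le2\beta^2\sum_{u\ne\varepsilon}\nu(u)\Big(w(u)+\frac{\lambda^2C(u)^2}{w(u)}\Big)\le16D\beta^2\big(\Lambda+\lambda^2C^{3/2}\big).$$

Substituting $\beta$ proves (3).

**Queries.** Store a node as the list of its tokens, each paired with its conditional probability. Then $\mu(u)$ and $w(u)$ can be computed from this label without queries.

In a given layer of step 1, a basis vector belongs to at most one reflection. Its depth, type and copy indices determine which one. We can therefore rewrite it reversibly as the label of the relevant node $u$ together with a local symbol. The symbol is "above", "exit", or a pair $(a,\mu(a|u))$. Basis vectors that belong to no reflection are flagged and left unchanged.

One token query writes down the table at $u$. Now $\psi_u$ is an explicitly known vector with at most $|\Sigma|+2$ entries, and we reflect the local symbol about it. A second query erases the table, and we undo the rewriting. Neither load depends on $F$ at depths below $n$. Step 1 thus uses $4D$ token queries and no score queries.

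In step 2, one score query determines $c(x)$. We apply a two-dimensional reflection and erase the score with a second query. This handles all $d$ at once. To control an iteration, it suffices to control its reflections. This proves Lemma 7. ∎

**Gates and qubits.** In Algorithm 2 we have $B\le2^{nb+2}$. So every stage has at most $Q=2^{O(nb)}$ iterations, and all labels and counters have polynomial length.

Over a fixed universal gate set, each layer and each preparation of $|\mathrm{in}\rangle$ can be implemented to error $\eta$ with $\mathrm{poly}(n,|\Sigma|,b,\log(1/\eta))$ gates and qubits, and no extra queries. Take $\eta$ to be a sufficiently small constant multiple of $1/(DQ^2)$. The distribution of all outcomes in a stage then changes by at most $1/(20Q)$ in total variation. Its failure probability stays at most $1/4$, and its expected number of iterations increases by less than one. These are the properties used in the proof of Theorem 1.

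## Appendix B: Lower Bounds

Here we prove Theorem 2. In both parts, let $T(x)$ be the expected cost when $\tau=xs_x$, averaged over the tails and the algorithm's measurements. The overall expected cost is $\sum_x\mu(x)T(x)$. We may assume it is finite.

### B.1 Token and Score Queries

We use the spectral adversary bound [Amb02, BSS03]. Let $\Gamma\ne0$ be a nonnegative matrix whose rows and columns are indexed by the negative and positive inputs of a partial Boolean function. For a query $q$, let $\Gamma_q$ keep the entries whose two inputs answer $q$ differently, and set the others to zero. Then computing the function with error at most $1/3$ takes $\Omega(\|\Gamma\|/\max_q\|\Gamma_q\|)$ quantum queries.

**An auxiliary problem.** Fix $I\subseteq\Omega$ with $|I|=L$. An input assigns to each $x\in I$ a string $s_xe_x$, with $s_x\in\{0,1\}^m$ and $e_x\in\{0,1\}$. A *prefix test* $(x,u)$ reports whether $u\preceq s_xe_x$. In a negative input, all $e_x$ vanish. In a positive input $(s,i)$, only $e_i$ equals $1$. We show that distinguishing the two takes $\Omega((m+1)\sqrt L)$ tests.

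For $0\le\ell\le m$ and $y,y'\in\{0,1\}^m$, put $A_\ell[y,y']=2^{\ell-m}$ if $y$ and $y'$ agree in their first $\ell$ bits, and $0$ otherwise. Each $A_\ell$ is a doubly stochastic orthogonal projector. Set $A=\sum_\ell A_\ell$ and

$$\Gamma[s,(s',i)]=A[s_i,s_i']\prod_{x\ne i}\mathbf 1[s_x=s_x'].$$

The row sums are $L(m+1)$ and the column sums are $m+1$. Hence $\|\Gamma\|\ge(m+1)\sqrt L$.

For a test $q=(x,u)$, only columns with $i=x$ survive in $\Gamma_q$. That block is an identity matrix tensored with a masked copy of $A$. There are two cases.

- If $|u|=m+1$, the mask keeps one row or one column of $A$. Its norm is at most $\sum_\ell2^{(\ell-m)/2}<4$.
- If $|u|=r\le m$, let $\Pi$ project onto the strings that extend $u$, and let $\Pi^\perp$ be its complement. The masked matrix is $\Pi A\Pi^\perp+\Pi^\perp A\Pi$, which has norm $\|\Pi^\perp A\Pi\|$. For $\ell\ge r$, the matrix $A_\ell$ commutes with $\Pi$ and contributes nothing. For $\ell<r$, we have $\|A_\ell\Pi\|=2^{(\ell-r)/2}$. The norm is again below $4$.

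The adversary bound gives the claim.

**The reduction.** Suppose $T(x)\le T$ for all $x\in I$. Given an input of the auxiliary problem, XOR each $s_x$ with a uniformly random mask, and choose the tails outside $I$ uniformly. The resulting tails are independent and uniform. A prefix test for a masked tail is made by masking the tested prefix.

Give score $1$ to $x$ followed by its masked tail if $x\in I$ and $e_x=1$. Give score $0$ to all other strings. For $x\in I$, a token query at $xu$ is determined by the tests $u0$ and $u1$, and a score query by the test $u1$. All other answers are known. Each query of the decoder therefore costs $O(1)$ tests, including uncomputation.

Run the decoder for $\lfloor3T\rfloor$ queries, and accept if it announces a string of score $1$. Negative inputs are never accepted. Positive inputs are accepted with probability at least $2/3$, by Markov's inequality. Hence $T=\Omega((m+1)\sqrt L)$.

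Now let $T_1\le T_2\le\cdots$ be the values $T(x)$ in increasing order. Taking $I$ to be the $L$ cheapest strings gives $T_L=\Omega((m+1)\sqrt L)$. As in [Mon11], the rearrangement inequality completes the proof:

$$\sum_x\mu(x)T(x)\ge\sum_Lp_LT_L=\Omega\big((m+1)G(\mu)\big).\qquad∎$$

### B.2 Samplers of Complete Strings

Let $|\mu^s\rangle$ be the state in part 2, and let $|\bot\rangle$ be a starting state orthogonal to all such states. Put

$$\mathbf U_s=I-\zeta_s\zeta_s^\dagger,\qquad\zeta_s=|\bot\rangle-|\mu^s\rangle,$$

where $I$ is the identity. This self-inverse unitary maps $|\bot\rangle$ to $|\mu^s\rangle$. Changing one tail $s_x$ moves $\zeta_s$ by $\sqrt{2\mu(x)}$. Since $\|\zeta_s\|=\sqrt2$, it changes $\mathbf U_s$ by at most $4\sqrt{\mu(x)}$ in operator norm.

We apply the hybrid argument of [BBBV97]. Fix $x$, and stop the algorithm after $Q=\lfloor2T(x)\rfloor$ queries. Say that it succeeds if it has announced a string of score $1$. When $\tau=xs_x$, this happens with probability at least $1/2$, averaged over the tails. After deferring measurements, the algorithm is a circuit with at most $Q$ controlled calls to each oracle.

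Fix all tails other than $s_x$. Consider a reference run with $s_x=0^m$ and $F\equiv0$, which never succeeds. Let $\phi_j$ be its state before the $j$th score query, and let $P_y$ project onto the query string $xy$. The final state of the run with $s_x=y$ and $\tau=xy$ differs from that of the reference run by at most

$$4Q\sqrt{\mu(x)}+2\sum_{j\le Q}\|P_y\phi_j\|.$$

We have $\sum_y\|P_y\phi_j\|^2\le1$ for each $j$. So the root mean square of this distance over uniform $y$ is at most

$$4Q\sqrt{\mu(x)}+2Q\,2^{-m/2}\le6Q\sqrt{\mu(x)}.$$

The average success probability is therefore at most $36Q^2\mu(x)$. This forces $T(x)\ge1/(17\sqrt{\mu(x)})$. Multiplying by $\mu(x)$ and summing over $x$ proves part 2. ∎
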